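# A Short Proof of the Ding–Yin Homotopy Theorem for Complementarity Problems with $C^2$ Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ding and Yin introduced a homotopy for the nonlinear complementarity problem whose solution curve is bounded without any nonsingularity condition on $\nabla F$. We derive their theorem from one identity and one inequality, using the classical Sard theorem and the implicit function theorem. The assertion about almost all starting points is proved for $F\in C^2$, which the original argument also requires. The other assertions are proved for $F\in C^1$. End points of the curve are understood as limit points. Two counterexamples show that $C^2$ cannot be replaced by $C^1$, and that "limit point" cannot be replaced by "limit".

**Keywords:** Nonlinear complementarity problem (NCP); homotopy; Sard's theorem; a priori bound.

**Mathematics subject classification:** 90C33

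## 1. Introduction

Given a $C^1$ mapping $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a point $x\in\mathbb R^n$ with

$$x_i\ge 0,\qquad F_i(x)\ge 0,\qquad x_iF_i(x)=0,\qquad i=1,\dots,n.$$

Homotopy methods look for such a point by following a curve. Kellogg, Li and Yorke [10] and Smale [15] obtained curves as level sets of a single mapping, to which they applied Sard's theorem. Chow, Mallet-Paret and Yorke [5] worked with the parametric form of that theorem, and Watson [16] applied homotopy methods to the NCP. Kojima, Megiddo and Noma [11] studied interior trajectories on which a fixed mapping equals $t$ times a constant vector.

Ding and Yin [6] confined $x$ to a box and used a homotopy of the combined interior-point type of [12]. Their Theorem 2.1 says that almost every starting point gives a bounded smooth curve, and that an end point of this curve solves the NCP if it avoids the upper faces of the box. Their proof computes two block Jacobians and quotes the parametric Sard theorem, the inverse image theorem and the classification of one-dimensional manifolds. Boundedness is shown by contradiction, through a case analysis of divergent sequences. The same three quoted results underlie later work on related homotopies, such as [7].

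Our proof rests on two observations. First, after division by $t$, the zero sets for all starting points are level sets of one mapping. This brings the viewpoint of [10, 11, 15] to the homotopy of [6]. Second, multiplying the first homotopy equation by $x-x^{(0)}$ bounds the whole zero set explicitly. This adapts the familiar way of bounding Lagrange multipliers with a Slater point. No result of [6] is used.

Two points in the statement of [6] need correction. That paper assumes only $F\in C^1$, but the version of Sard's theorem that it applies requires $C^2$. We show that its assertion about almost all starting points is false for $C^1$ mappings. It also leaves "end point" undefined. We take this to mean a limit point, as in [7], and show that the curve need not converge even when $F\in C^\infty$.

Section 2 contains the complete proof. Section 3 gives the two counterexamples, which the proof does not use. Section 4 compares the argument with the original one.

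## 2. Main results on the homotopy for NCP

Fix $M>0$ and put

$$K=[0,M]^n,\qquad W=(0,M)^n\times(0,\infty)^{2n}.$$

Products, quotients and inequalities of vectors are componentwise, and $M-x$ has components $M-x_i$. A value of a mapping is *regular* if the derivative is surjective at each of its preimages.

**Lemma 2.1.** (Sard's theorem [14]) *For a $C^2$ mapping from an open subset of $\mathbb R^{m+1}$ to $\mathbb R^m$, almost every point of $\mathbb R^m$ is a regular value.*

The next fact is also standard (compare [1] and the appendix of [13]). We include its proof for completeness.

**Lemma 2.2.** *Let $0$ be a regular value of a $C^1$ mapping $G$ from an open subset of $\mathbb R^{m+1}$ to $\mathbb R^m$. Each component of $S=G^{-1}(0)$ is either a simple closed $C^1$ curve, or the image of an injective unit-speed $C^1$ curve $\gamma:(\alpha,\beta)\to S$ that has no limit point in $S$ as $s\to\alpha$ or $s\to\beta$.*

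*Proof.* By the implicit function theorem, $S$ is locally a $C^1$ arc. Orient these arcs by the continuous unit tangent $T$ for which $\det\binom{DG}{T^\top}>0$. Each arc has exactly one oriented arc-length parametrization, up to a shift. So through each point there is a unique maximal solution $\gamma:(\alpha,\beta)\to S$ of $\dot\gamma=T(\gamma)$, and it maps open intervals to open subsets of $S$. The orbits are connected and open and they partition $S$, so they are its components.

If $\gamma$ is not injective, uniqueness makes it periodic, and its orbit is a simple closed curve. If $\gamma$ is injective, it is a homeomorphism onto a component, which is closed in $S$. Then $\gamma(s_k)\to q\in S$ forces $s_k\to\gamma^{-1}(q)\in(\alpha,\beta)$. ■

For a starting point $w^{(0)}=(x^{(0)},y^{(0)},z^{(0)})\in W$, abbreviate

$$c=x^{(0)},\qquad a=x^{(0)}y^{(0)},\qquad b=(M-x^{(0)})z^{(0)}.$$

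With $w=(x,y,z)$, the homotopy of [6] is

$$H(w,t)=H_{w^{(0)}}(w,t)=\begin{bmatrix}(1-t)(F(x)-y+z)+t(x-c)\\ -xy+ta\\ -(M-x)z+tb\end{bmatrix}.\tag{2.1}$$

Let $Z$ be its zero set in $W\times(0,1]$. We call $w^{(0)}$ *regular* if $0$ is a regular value of $H$ on $W\times(0,1]$, that is, if $DH$ has rank $3n$ at every point of $Z$.

On $W\times(0,\infty)$ define

$$\Psi(w,t)=\frac1t\Big((1-t)(F(x)-y+z)+tx,\ -xy,\ -(M-x)z\Big),$$

which does not depend on $w^{(0)}$. Its restriction

$$\psi(w)=\Psi(w,1)=\big(x,\,-xy,\,-(M-x)z\big)$$

is a diffeomorphism of $W$ onto $(0,M)^n\times(-\infty,0)^{2n}$, since $y$ and $z$ are recovered by division. The identity behind the proof is

$$H(w,t)=t\,\big(\Psi(w,t)-\psi(w^{(0)})\big).\tag{2.2}$$

**Proposition 2.1.** *If $F\in C^2$, then almost every $w^{(0)}\in W$ is regular.*

*Proof.* By (2.2), on $Z$ we have $\Psi=\psi(w^{(0)})$ and $DH=t\,D\Psi$. So $w^{(0)}$ is regular whenever $\psi(w^{(0)})$ is a regular value of $\Psi$. The other values form a null set by Lemma 2.1, and the preimage of a null set under the diffeomorphism $\psi$ is null. ■

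**Proposition 2.2.** *For every $w^{(0)}\in W$, the set $Z$ is bounded, and every point of $\overline Z\setminus Z$ has $t=0$.*

*Proof.* On $Z$ we have

$$(x-c)(F(x)-y+z)\le 0.$$

Indeed, by the first row of (2.1), the left side equals $-t(x-c)^2/(1-t)$ if $t<1$, while $x=c$ if $t=1$. Substituting $xy=ta$ and $xz=Mz-tb$ gives

$$c\,y+(M-c)\,z\ \le\ t(a+b)+(c-x)F(x).\tag{2.3}$$

The right side is bounded on $K\times[0,1]$, and $c$, $M-c$, $y$, $z$ are positive. Hence $Z$ is bounded.

A point of $\overline Z$ lies in $K\times[0,\infty)^{2n}\times[0,1]$ and satisfies $H=0$. If it has $t>0$, then $xy=ta>0$ and $(M-x)z=tb>0$, so it belongs to $Z$. ■

Now let $w^{(0)}$ be regular. Apply Lemma 2.2 to $H$ on the open subset of $W\times(0,\infty)$ where $DH$ has rank $3n$. The zero set $S$ there satisfies $Z=S\cap\{t\le1\}$. Since $H(w,1)=\psi(w)-\psi(w^{(0)})$ and $\psi$ is a diffeomorphism, $S$ meets the hyperplane $t=1$ only at $(w^{(0)},1)$, and crosses it transversally.

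A simple closed curve that crosses a hyperplane meets it at a second point. The component through $(w^{(0)},1)$ is therefore an injective curve $\gamma(s)=(w(s),t(s))$, $\alpha<s<\beta$. We may take $\gamma(0)=(w^{(0)},1)$ and $\dot t(0)<0$, so that $t(s)\le1$ exactly when $s\ge0$. Every other component lies on one side of the hyperplane. Thus $Z$ is the disjoint union of some whole components of $S$ and the curve

$$\Gamma_{w^{(0)}}=\gamma([0,\beta)).$$

An *end point* of $\Gamma_{w^{(0)}}$ means a limit of $\gamma(s_k)$ for some sequence $s_k\to\beta$. End points exist because $Z$ is bounded. They lie outside $Z$ by Lemma 2.2, so they have $t=0$ by Proposition 2.2. In particular $t(s)\to0$. At an end point $(w^*,0)$, the equation $H=0$ reads

$$F(x^*)=y^*-z^*,\qquad x^*y^*=0,\qquad (M-x^*)z^*=0.\tag{2.4}$$

If every $x_i^*<M$, then $z^*=0$. Hence $F(x^*)=y^*\ge0$ and $x^*F(x^*)=0$, with $x^*\ge0$.

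This completes the proof of the following theorem.

**Theorem 2.1.** *Let $M>0$ and $F\in C^1$.*

1. *If $F\in C^2$, then for almost all $w^{(0)}\in W$, $0$ is a regular value of $H_{w^{(0)}}:W\times(0,1]\to\mathbb R^{3n}$.*

*For each $w^{(0)}\in W$ such that $0$ is a regular value of this mapping, the following hold.*

2. *The zero set is a disjoint union of simple $C^1$ curves. One of them, $\Gamma_{w^{(0)}}$, starts at $(w^{(0)},1)$.*
3. *The curve $\Gamma_{w^{(0)}}$ is bounded and has an end point, in the sense of a limit point. Every end point has the form $(w^*,0)$ with $w^*\in K\times[0,\infty)^{2n}$.*
4. *If an end point $(x^*,y^*,z^*,0)$ has $x_i^*<M$ for all $i$, then $x^*$ solves the NCP.*

**Remark 2.1.** The statement in [6] prints $\mathbb R^{2n}$ for $\mathbb R^{3n}$ and $(w^*,1)$ for $(w^*,0)$. The derivation given there shows that these are misprints.

**Remark 2.2.** If $F\in C^r$, the implicit function theorem makes the curves $C^r$. The set of end points is connected, being the intersection of the nested compact connected sets $\overline{\gamma([s,\beta))}$. So the whole curve converges whenever one end point is an isolated solution of (2.4).

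## 3. Counterexamples

For $0<t<1$, the equation $H=0$ is equivalent to $y=ta/x$, $z=tb/(M-x)$ and

$$F_i(x)=t\,g_i(x_i,t)\quad(1\le i\le n),\qquad g_i(\xi,t)=\frac{a_i}{\xi}-\frac{b_i}{M-\xi}-\frac{\xi-c_i}{1-t}.\tag{3.1}$$

Oscillating central paths with smooth data are known in convex optimization [3, 9]. The present homotopy can behave in the same way.

**Example 3.1.** (A $C^\infty$ mapping for which the curve fails to converge for almost every $w^{(0)}$.)

Let $n=2$, $M=2$ and $u=x_1-1$. Put

$$F_1(x)=u\,e^{-1/u^2},\qquad F_2(x)=F_1(x)\sin(1/u),$$

with $F=0$ where $u=0$. Almost every $w^{(0)}$ is regular and satisfies $g_1(1,0)=a_1-b_1-1+c_1\ne0$. Fix such a point, and suppose that $\gamma(s)\to(w^*,0)$.

By (2.4), $x_1^*<1$ would give $F_1(x^*)\ge0$, and $x_1^*>1$ would give $F_1(x^*)\le0$. Both are false, so $u\to0$ along the curve. Then $g_1(x_1,t)\to g_1(1,0)\neq0$. For $s$ near $\beta$, (3.1) therefore gives $u\ne0$ and

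$$g_2(x_2,t)=g_1(x_1,t)\sin(1/u).$$

The left side has a limit in $[-\infty,\infty]$, because $x_2$ converges in $[0,2]$ and $t\to0$. The right side has none, because $u$ tends to $0$ continuously through nonzero values. This is a contradiction.

The second example uses a $C^1$ function whose graph is tangent to many smooth surfaces. The phenomenon goes back to Whitney [17], and Buczolich [4] constructed a $C^1$ surface whose set of tangent planes has nonempty interior. We prove the version we need.

Call a $C^2$ function $U$ on a closed square *admissible* if $\|D^2U\|\le1/12$ throughout (in operator norm) and $U$ has a zero at which $|\nabla U|\le1$. Let $Q=[1,2]^2$.

**Lemma 3.1.** *There is $f\in C^1(\mathbb R^2)$ such that, for every admissible $U$ on $Q$, the function $U-f$ and its gradient vanish at a common point of $Q$.*

*Proof.* Choose $v_1,\dots,v_m$ in the closed unit disc so that every point of the disc is within $1/8$ of one of them. Choose disjoint smooth embedded arcs $A_1,\dots,A_m\subset(0,1)^2$ of length $32$, each with arc length $\lambda\in[-16,16]$. Prolong each arc slightly, and extend $\lambda$ to a thin tubular neighbourhood [8] so that it is constant on normals.

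Using cut-off functions, take a smooth $\mathbb Z^2$-periodic function $\varphi$ equal to $v_j\cdot x+\lambda/4$ near each $A_j$. Then $|\nabla\varphi-v_j|=1/4$ on $A_j$. Also $\varphi<-2$ at one end of $A_j$ and $\varphi>2$ at the other.

Fix an integer $N\ge2$ with $\frac2N\big(\frac1{12}+\max\|D^2\varphi\|\big)\le\frac1{12}$, and set

$$f_k(x)=\sum_{j=0}^{k-1}(2N)^{-j}\varphi(N^jx).$$

These functions and their gradients converge uniformly, so $f=\lim f_k$ is $C^1$.

Given an admissible $U$, define $U_k$ on $N^kQ$ by $U_k(N^kx)=(2N)^k(U-f_k)(x)$. Then $U_0=U$ and

$$U_{k+1}(\xi)=2N\,(U_k-\varphi)(\xi/N).$$

We show by induction that every $U_k$ is admissible. Suppose that $U_k$ is, and take a unit lattice square in $N^kQ$ containing a zero at which $|\nabla U_k|\le1$. On this square $\nabla U_k$ varies by at most $\sqrt2/12<1/8$. Hence, throughout the square, $|U_k|\le\frac98\sqrt2<2$ and $|\nabla U_k-v_j|\le1/4$ for some fixed $j$.

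By the intermediate value theorem, $U_k-\varphi$ has a zero on the translate of $A_j$ in this square. Its gradient there has norm at most $1/2$. So $U_{k+1}$ has a zero with $|\nabla U_{k+1}|\le1$, and the choice of $N$ gives $\|D^2U_{k+1}\|\le1/12$. This completes the induction.

Scaling back, we obtain points $q_k\in Q$ at which $U-f_k=0$ and $|\nabla(U-f_k)|\le2^{-k}$. Any limit point of $(q_k)$ has the required property. ■

**Example 3.2.** (A $C^1$ mapping with a nonempty open set of non-regular starting points.)

Let $n=2$ and $M=3$. We use $p=(c,a,b)$ as coordinates for $w^{(0)}$, and let $\bar p$ be given by $c=(\frac12,\frac12)$, $a=(6,6)$, $b=(1,1)$. Define

$$\tau_p(x)=1-\frac{x_1-c_1}{a_1/x_1-b_1/(3-x_1)},\qquad h_p(x)=\tau_p(x)\,g_2(x_2,\tau_p(x)).$$

For $p=\bar p$ and $x\in Q$, the numerator of the fraction lies in $[\frac12,\frac32]$ and its denominator is at least $2$. So for $(x,p)$ near $Q\times\{\bar p\}$, both functions are smooth, $0<\tau_p<1$, and $g_1(x_1,\tau_p(x))=0$.

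Put $\ell(x)=\frac12(x_1-\frac32)$. Let $F_1=0$, and let $F_2\in C^1(\mathbb R^2)$ equal $f+h_{\bar p}-\ell$ near $Q$, with $f$ from Lemma 3.1.

For every $p$ near $\bar p$, the function $U=\ell+h_p-h_{\bar p}$ is $C^2$-close to $\ell$ on $Q$. It therefore changes sign and is admissible. By Lemma 3.1, $F_2-h_p=f-U$ vanishes together with its gradient at some $\hat x\in Q$.

The mapping

$$\sigma(x)=\Big(x,\ \frac{\tau_p(x)\,a}{x},\ \frac{\tau_p(x)\,b}{3-x},\ \tau_p(x)\Big)$$

is an immersion of a neighbourhood of $Q$ into $W\times(0,1)$, and

$$H\circ\sigma=\big(0,\ (1-\tau_p)(F_2-h_p),\ 0,0,0,0\big).$$

Hence $\sigma(\hat x)\in Z$, and the $6\times7$ matrix $DH(\sigma(\hat x))$ vanishes on the two-dimensional range of $D\sigma(\hat x)$. Its rank is at most $5$. So no starting point with $p$ near $\bar p$ is regular.

## 4. Conclusion

Identity (2.2) takes the place of both block Jacobian computations in [6] and of the parametric Sard theorem. Inequality (2.3) takes the place of the analysis of divergent sequences. It also gives more: an explicit bound on the whole zero set, for every starting point. The remaining step, following the curve, needs only the implicit function theorem. Examples 3.1 and 3.2 show that Theorem 2.1 becomes false if end points are required to be limits, or if $C^2$ is weakened to $C^1$ in its first assertion.
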